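# Subspace Recovery from an Arbitrary Union of Subspaces: Sample Complexity for Isotropic Gaussian Signals at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal lies in one of $T$ known $k$-dimensional subspaces, and the task is to identify that subspace from noisy Gaussian projections. Existing results give sufficient conditions or treat particular families of subspaces. We prove matching necessary and sufficient conditions for every union, assuming that the subspace is chosen uniformly and that the coefficients of the signal are independent standard Gaussians. Let $s^*$ be the signal-to-noise ratio at which the nearest-subspace rule succeeds on a noisy copy of the whole signal. At every noise level $\sigma\ge0$, the number of samples required is
$$\sigma^2s^*+\frac{k\,s^*}{1+s^*},$$
up to a factor arbitrarily close to one and an additive term of order $R+\log(1/\delta)$. Here $\delta$ is the error level, which differs by a fixed power between the two conditions, and $R\le\log T$ measures how many subspaces pass near the signal. A number of samples of order $R$ is itself necessary. The sample complexity of every union is therefore determined up to universal constant factors. Its leading constant is determined whenever $R$ is of lower order and the nearest-subspace rule has a sharp threshold. The optimal number of samples can be far below $k$, and it is attained by a ridge-penalized least squares decoder.

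***Index terms*** – Union of subspaces, subspace recovery, compressive sensing, block sparsity, ridge regression, sample complexity.

## I. Introduction

Many signal models are unions of subspaces, including sparse, block sparse and tree sparse vectors. Their sampling theory is mostly concerned with reconstructing the signal [2]–[4]. In detection and classification, however, only the index of the subspace is wanted.

Wimalajeewa, Eldar and Varshney [1] posed this *subspace recovery* problem for a general union, extending work on sparse support recovery [5], [6]. They analyzed the maximum likelihood (ML) decoder by a union bound. Their sufficient condition has the form $M>k+(\text{const})\log\bar T_0/f(\mathrm{SNR})$, where $M$ is the number of samples and $\bar T_0$ counts subspaces with a given overlap. The underlying question remained open: given a union, how many samples does it actually require, and which geometric features decide this?

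In this paper we answer that question for Gaussian sampling matrices, equally likely subspaces of equal dimension, and isotropic Gaussian coefficients. Nothing is assumed about the arrangement of the subspaces, the ambient dimension or the noise level. The answer involves two quantities, neither of which refers to a sampling matrix: a denoising threshold $s^*$ and a counting exponent $R$. The dimension enters the leading term as $ks^*/(1+s^*)$, which may be any fraction of $k$. The results are information theoretic, and the decoder searches over all subspaces.

The proof extracts a single vector from the sampling matrix and the samples. This vector has nearly the law of a rescaled denoising observation, and it governs the comparison of the true subspace with all its competitors at once. No pairwise error probabilities are summed in the leading term. This is why the argument also gives a converse.

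Section II formulates the problem and states the main theorem. Section III derives it, and Section IV evaluates it for structured unions. Section V discusses related work. Longer proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are natural, and $\mathbf P^\perp=\mathbf I-\mathbf P$. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The symbols $C,c$ denote positive constants that may change between lines. They depend at most on the accuracy parameters $\eta,\kappa,\theta$, and never on the union, $N$, $k$, $T$, $\sigma$ or $\delta$.

## II. Problem Formulation

### A. Union of subspaces and observation model

Let $\mathcal S_1,\dots,\mathcal S_T$ be distinct $k$-dimensional subspaces of $\mathbb R^N$, with $T\ge2$ and $k\ge1$. Let $\mathbf P_j$ be the orthogonal projector onto $\mathcal S_j$. The index $J$ is uniform, and given $J$ the signal is $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf P_J)$. The decoder knows the union and $\sigma$. It sees $\mathbf A$ and
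$$\mathbf y=\mathbf A\mathbf x+\sigma\mathbf w, \tag{1}$$
where $\mathbf A\in\mathbb R^{M\times N}$ and $\mathbf w\in\mathbb R^M$ are standard Gaussian, independent of each other and of $(J,\mathbf x)$. We write $\lambda=\sigma^2$ and $\mathrm{SNR}=k/\sigma^2$. Let $P_e(M)$ be the least probability of error in estimating $J$, over all decoders. It is nonincreasing in $M$.

Given $\mathbf A$ and $J=j$, the vector $\mathbf y$ has covariance $\boldsymbol\Sigma_j=\lambda\mathbf I+\mathbf A\mathbf P_j\mathbf A^T$. For $\lambda>0$, the *ridge decoder* minimizes over $j$ the quantity
$$\mathbf y^T\boldsymbol\Sigma_j^{-1}\mathbf y=\min_{\mathbf c\in\mathcal S_j}\Big\{\|\mathbf c\|^2+\frac{\|\mathbf y-\mathbf A\mathbf c\|^2}{\lambda}\Big\}. \tag{2}$$
Without the term $\|\mathbf c\|^2$ this is the ML decoder of [1], which cannot separate the subspaces when $M\le k$.

### B. The denoising threshold

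Suppose instead that we observe $\mathbf z=\sqrt s\,\mathbf x+\mathbf n$, with $\mathbf n$ standard Gaussian in $\mathbb R^N$. The optimal rule selects the subspace nearest to $\mathbf z$. Let $\varepsilon(s)$ be its probability of error.

Given $J=j$, the vector $\mathbf z$ is distributed as $\omega\boldsymbol\xi+\mathbf g$, where $\omega=\sqrt{1+s}$, and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf P_j)$ and $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf P_j^\perp)$ are independent. For $i\ne j$ put
$$\alpha_i=\|\mathbf P_i^\perp\boldsymbol\xi\|^2,\qquad \beta_i=\langle\mathbf P_i\boldsymbol\xi,\mathbf g\rangle,\qquad \gamma_i=\|\mathbf P_i\mathbf g\|^2 .$$
Then $\alpha_i>0$ almost surely, and
$$f_i(\omega):=\|\mathbf P_j(\omega\boldsymbol\xi+\mathbf g)\|^2-\|\mathbf P_i(\omega\boldsymbol\xi+\mathbf g)\|^2=\omega^2\alpha_i-2\omega\beta_i-\gamma_i. \tag{3}$$
For $\omega>0$, this is positive exactly when $\omega$ exceeds its larger root. Hence $\varepsilon(s)=\mathbb P(\Gamma\ge s)$, where
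$$\Gamma=\max_{i\ne J}\left(\frac{\beta_i+\sqrt{\beta_i^2+\alpha_i\gamma_i}}{\alpha_i}\right)^{2}-1. \tag{4}$$

**Definition 1.** The *denoising threshold* is $s^*(\delta)=\min\{s\ge0:\varepsilon(s)\le\delta\}$.

### C. The counting exponent

Let $n(\mathbf x,\rho)$ be the number of subspaces of the union within distance $\rho$ of $\mathbf x$, and set
$$H(\mathbf x)=\sup_{l=1,2,\dots}\ \frac1l\log n(\mathbf x,2^l\sigma).$$
If $\sigma=0$, then $H(\mathbf x)=0$ almost surely.

**Definition 2.** Let $h(\delta)$ be the least $t\ge0$ with $\mathbb P(H(\mathbf x)>t)\le\delta$. Define
$$R(\delta)=\min\{\log T,\ k+h(\delta)\},\qquad \Lambda(\delta)=R(\delta)+\log(1/\delta).$$

### D. Main result

Define the increasing concave function
$$m(s)=\sigma^2s+\frac{ks}{1+s}.$$

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C$ such that the following statements hold in the model of Section II-A, for every union, every $\sigma\ge0$ and every $\delta\in(0,1/11)$.*

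*(a) If $M\ge(1+\eta)\,m(s^*(\delta))+C\Lambda(\delta)$, then $P_e(M)\le C\delta^{1/2}$.*

*(b) If $P_e(M)\le\delta$, then $(1+\eta)M+C\Lambda(\delta)\ge m\big(s^*(C\delta^{1/3})\big)$.*

*(c) If $P_e(M)\le\delta$, then $R(11\delta)\le C\,(M+\log(1/\delta))$.*

The bound in (a) is attained by the ridge decoder applied to a subset of the samples. When $\sigma=0$, a small amount of artificial noise is added first.

## III. Subspace Recovery with General Unions

In Sections III-A and III-B we assume $\lambda>0$ and let $s$ solve $m(s)=M$. We also keep $M$ away from $k$:
$$|M-k|\ge\eta M. \tag{5}$$
Since $M-k\le\lambda s$ and $ks/(1+s)\le M$, one of two cases holds:
$$\text{(I)}\ \ M-k\ge\eta M\ \text{ and }\ \lambda s\ge\eta M;\qquad\quad \text{(II)}\ \ k\ge(1+\eta)M\ \text{ and }\ s\le1/\eta .$$

### A. Reduction to a denoising observation

The first lemma is a finite-sample form of the Tse–Hanly formula [10], uniform in $\lambda$.

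**Lemma 1.** *Assume (5) and fix $\theta\in(0,1/2]$. Let $\mathbf G\in\mathbb R^{n\times l}$ and $\mathbf Z\in\mathbb R^{n\times p}$ be independent and standard Gaussian, with $n\in\{M-1,M\}$, $k-2\le l\le k$ and $p\le3$. With probability at least $1-Ce^{-cM}$,*
$$(1-\theta)s\,\mathbf I\preceq\mathbf Z^T(\lambda\mathbf I+\mathbf G\mathbf G^T)^{-1}\mathbf Z\preceq(1+\theta)s\,\mathbf I .$$

*Proof.* See Appendix A.

Write $\mathbf P=\mathbf P_J$ and $\boldsymbol\Sigma=\boldsymbol\Sigma_J$. For the analysis only, define
$$\boldsymbol\nu=\boldsymbol\Sigma^{-1}\mathbf y,\qquad r=\|\boldsymbol\nu\|^2,\qquad \mathbf a=\mathbf A^T\boldsymbol\nu/\sqrt r .$$
Rotate $\mathbb R^M$ so that $\boldsymbol\nu/\sqrt r$ is the first basis vector. The first row of $\mathbf A$ becomes $\mathbf a^T$, and we call the matrix of remaining rows $\mathbf B$. Put
$$\boldsymbol\xi=\sqrt{1+r}\;\mathbf P\mathbf a,\qquad \mathbf g=\mathbf P^\perp\mathbf a ,$$
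and define $\alpha_i,\beta_i,\gamma_i,f_i,\Gamma$ from these vectors by the formulas of Section II-B.

Let $\mathbb P_0$ be the reference law under which $(J,\boldsymbol\nu)$ has its true distribution and, given $(J,\boldsymbol\nu)$, the variables $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf P)$, $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf P^\perp)$ and the standard Gaussian matrix $\mathbf B$ are independent. In particular $\mathbb P_0(\Gamma\ge t)=\varepsilon(t)$. Let $\mathcal F$ denote the variables $(J,\boldsymbol\nu,\boldsymbol\xi,\mathbf g)$.

**Lemma 2.** *The true law $\mathbb P$ has the following properties.*

*(i) If an event $\mathcal E$ is determined by $\mathcal F$, then $\mathbb P(\mathcal E)\le C\,\mathbb P_0(\mathcal E)^{1/2}$ and $\mathbb P_0(\mathcal E)\le C\,\mathbb P(\mathcal E)^{1/3}$.*

*(ii) For every event $\mathcal E$, $\ \mathbb P(\mathcal E\mid\mathcal F)\le M\,\big(2\,\mathbb P_0(\mathcal E\mid\mathcal F)\big)^{1/2}$.*

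*(iii) The expectation $\mathbb E[(\det\boldsymbol\Sigma_i/\det\boldsymbol\Sigma)^{1/2}\mid\mathcal F]$ is at most $\max\{1,\|\mathbf P_i\mathbf a\|/\|\mathbf P\mathbf a\|\}$. If $M>k$, it is also at most $1+\|\mathbf P_i\mathbf a\|\sqrt{2/(M-k)}$.*

*Proof.* See Appendix B.

The ridge decoder prefers $J$ to $i$ when
$$D_i:=\mathbf y^T\boldsymbol\Sigma_i^{-1}\mathbf y-\mathbf y^T\boldsymbol\Sigma^{-1}\mathbf y>0 .$$
The next lemma expresses $D_i$ through the denoising statistic (3).

**Lemma 3.** *For each $i\ne J$ there is a matrix $\mathbf X_i$ which, under $\mathbb P_0$ and given $\mathcal F$, is distributed as the matrix in Lemma 1, and which has the following property. For $t>0$ put*
$$\Omega_t=\frac{1+t}{\sqrt{1+r}},\qquad Y_i=\gamma_i-\alpha_i+\frac{r-t}{1+r}\,\alpha_i+\frac{2+t}{\sqrt{1+r}}\,\beta_i .$$
*Then*
$$\mathbf X_i\succeq t\mathbf I\ \Longrightarrow\ \frac{1+t}{r}D_i\ge f_i(\Omega_t), \tag{6}$$
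$$\mathbf X_i\preceq t\mathbf I\ \Longrightarrow\ \frac{1+t}{r}D_i\le f_i(\Omega_t)+\frac{Y_i^2}{(1+t)\lambda+\|\mathbf P_i\mathbf a\|^2}. \tag{7}$$

*Proof.* Let $\mathbf d=(\mathbf P_i-\mathbf P)\mathbf a$. Then $\mathbf y=\boldsymbol\Sigma\boldsymbol\nu=\boldsymbol\Sigma_i\boldsymbol\nu-\sqrt r\,\mathbf A\mathbf d$. Substituting this in $D_i$, and using the identity (2) with $\mathbf A\mathbf d$ in place of $\mathbf y$, gives
$$\frac{D_i}{r}=-\langle\mathbf a,\mathbf d\rangle+\min_{\mathbf c\in\mathcal S_i}\Big\{\|\mathbf c\|^2+\frac{\|\mathbf B(\mathbf d-\mathbf c)\|^2+\langle\mathbf a,\mathbf d-\mathbf c\rangle^2}{\lambda}\Big\}.$$

Let $\mathcal V_0=\operatorname{span}\{\mathbf P_i\mathbf a,\mathbf P_i\mathbf d\}$ and $\mathcal V=\mathcal V_0+\operatorname{span}\{\mathbf P_i^\perp\mathbf d\}$. Let $\mathbf Z$ and $\mathbf G$ represent $\mathbf B$ on the orthogonal spaces $\mathcal V$ and $\mathcal S_i\ominus\mathcal V_0$. Set $\mathbf X_i=\mathbf Z^T(\lambda\mathbf I+\mathbf G\mathbf G^T)^{-1}\mathbf Z$, regarded as a quadratic form on $\mathcal V$. The vector $\mathbf a$ is orthogonal to $\mathcal S_i\ominus\mathcal V_0$. Minimizing over that component of $\mathbf c$ first, we find that the minimum above equals
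$$\min_{\mathbf c\in\mathcal V_0}\Big\{\|\mathbf c\|^2+(\mathbf d-\mathbf c)^T\mathbf X_i(\mathbf d-\mathbf c)+\frac{\langle\mathbf a,\mathbf d-\mathbf c\rangle^2}{\lambda}\Big\}.$$
This is monotone in $\mathbf X_i$. For $\mathbf X_i=t\mathbf I$ it equals
$$t\|\mathbf P_i^\perp\mathbf d\|^2+\frac{t}{1+t}\|\mathbf P_i\mathbf d\|^2+\frac{\big\langle\mathbf a,\ \mathbf P_i^\perp\mathbf d+\mathbf P_i\mathbf d/(1+t)\big\rangle^2}{\lambda+\|\mathbf P_i\mathbf a\|^2/(1+t)}. \tag{8}$$

Now $\mathbf P_i\mathbf d=\mathbf P_i\mathbf g$ and $\mathbf P_i^\perp\mathbf d=-\mathbf P_i^\perp\boldsymbol\xi/\sqrt{1+r}$. Also
$$\langle\mathbf a,\mathbf d\rangle=-\frac{\alpha_i}{1+r}+\frac{2\beta_i}{\sqrt{1+r}}+\gamma_i .$$
Thus the first two terms of (8), minus $\langle\mathbf a,\mathbf d\rangle$, equal $f_i(\Omega_t)/(1+t)$. The inner product in the third term equals $Y_i/(1+t)$. Both claims follow. ∎

### B. Comparison of the probabilities of error

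By Lemma 1, both $r$ and $\mathbf X_i$ are close to $s$, so $\Omega_t\approx\sqrt{1+s}$. The last term in (7) will be absorbed by a small change in $s$. This leads to a two-sided comparison.

**Proposition 1.** *Fix $\eta,\kappa\in(0,1)$. There is $C_0$ such that, if (5) holds, $\delta\in(0,1/2)$ and $M\ge C_0\Lambda(\delta)$, then*
$$\mathbb P(\text{the ridge decoder errs})\le C\,\big(\varepsilon((1-\kappa)s)+\delta\big)^{1/2}, \tag{9}$$
$$\varepsilon((1+\kappa)s)\le C\,\big(P_e(M)+\delta\big)^{1/3}. \tag{10}$$

*Proof.* See Appendix C.

### C. Proof of Theorem 1

Part (c) is proved in Appendix D. For (a) and (b), first let $\sigma>0$. If $M_1$ is large in terms of $\eta$, at least one of any two integers close to $M_1$ and $(1+\eta/3)M_1$ satisfies (5) with $\eta/20$ in place of $\eta$. We apply Proposition 1 with that parameter and $\kappa=\eta/3$. We also use that $m(s)/s$ is nonincreasing.

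For (a), keep $M'\in[M/(1+\eta/3),M]$ samples, with $M'$ satisfying this form of (5). Then $M'\ge(1+\eta/2)m(s^*(\delta))$. The solution of $m(s)=M'$ therefore satisfies $(1-\kappa)s\ge s^*(\delta)$, and (9) applies.

For (b), put $M_1=M+\lceil C\Lambda(\delta)\rceil$ and choose such an $M'$ in $[M_1,(1+\eta/3)M_1]$. Then $P_e(M')\le\delta$, so (10) gives $s^*(C\delta^{1/3})\le(1+\kappa)s$, where $m(s)=M'$. Consequently
$$m(s^*(C\delta^{1/3}))\le(1+\kappa)M'\le(1+\eta)M_1 .$$

Now let $\sigma=0$. As an artificial noise level $\sigma'$ decreases to zero, the corresponding $H(\mathbf x)$ tends to zero almost surely, so $h(\delta)\to0$. Part (a) follows by adding such noise and enlarging $C$. Part (b) is trivial for $M>k$, because $m(s)\le k$. For $M\le k$ the matrices $\boldsymbol\Sigma_j$ are almost surely invertible at $\sigma'=0$, so $P_e(M)$ is continuous there by Scheffé's lemma. We then apply the noisy case with $2\delta$ in place of $\delta$. ∎

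### D. Conditions for asymptotically reliable recovery

Consider any sequence of unions and noise levels, indexed by $n$. Recovery is *reliable* if its probability of error tends to zero.

**Corollary 1 (order of the sample complexity).** *Let $M_n\to\infty$. Reliable recovery from $O(M_n)$ samples is possible if and only if there is a sequence $\delta_n\to0$ with*
$$m(s^*(\delta_n))+R(\delta_n)=O(M_n).$$

*Proof.* Both $s^*$ and $R$ are nonincreasing in $\delta$, so in either direction we may raise the error level to at least $e^{-M_n}$. Sufficiency is part (a). For necessity, use part (c), and then part (b) at error level $11\delta$. ∎

**Corollary 2 (sharp threshold).** *Suppose that $\Gamma/s_n\to1$ in probability for some $s_n>0$. Suppose also that $R(\delta)=o(m(s_n))$ for each fixed $\delta$, which holds if $\log T=o(m(s_n))$. Then, for every $\eta\in(0,1)$:*

- *$P_e(M)\to0$ if $M\ge(1+\eta)m(s_n)$;*
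- *$\liminf P_e(M)>0$ if $M\le(1-\eta)m(s_n)$.*

*Proof.* For fixed $\delta\in(0,1)$ we have $m(s^*(\delta))/m(s_n)\to1$. Since $R\ge\log2$, also $\Lambda(\delta)=o(m(s_n))$. Apply (a) and (b) with $\eta/2$ and a fixed, arbitrarily small $\delta$. ∎

**Remark.** Fano's inequality for the denoising problem gives $(1-\delta)\log T\le\frac k2(s^*-\log(1+s^*))+\log2$. Hence, for $\delta\le1/2$,
$$\log T\le C\big(1+k\min\{s^*,(s^*)^2\}\big).$$
So $R=O(1+m(s^*))$ when the SNR is bounded, and also when $\sigma=0$, where $R\le k$. In particular, the noiseless sample complexity of every union is of order $k\min\{1,s^*\}$, in the sense of Corollary 1. Moreover $R=o(m(s^*))$ if $m(s^*)\to\infty$ and either $s^*\to0$ or $\mathrm{SNR}\to0$.

## IV. Subspace Recovery from Structured Unions

Applying the theorem requires no further analysis of $\mathbf A$. We give three examples.

### A. Subspaces at a common small angle

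In $\mathbb R^{k(T+1)}$, let $\mathcal S_j$ consist of the vectors with $\mathbf c\cos\varphi$ in block $0$ and $\mathbf c\sin\varphi$ in block $j$, for $\mathbf c\in\mathbb R^k$. All principal angles between two of these subspaces equal $\vartheta$, where $\cos\vartheta=\cos^2\varphi$. Suppose that
$$T\to\infty,\qquad \log T=o(k),\qquad \frac{\log T}{k\sin^2\vartheta}\to b\in(0,\infty).$$

Uniformly in $i$, both $\alpha_i$ and $\gamma_i$ are $(1+o_P(1))k\sin^2\vartheta$. Given $\boldsymbol\xi$, the $\beta_i$ are centered Gaussians with variance $\|\boldsymbol\xi\|^2\sin^2\vartheta\cos^2\vartheta$ and common correlation $\cos\vartheta/(1+\cos\vartheta)\to1/2$. Thus $\max_i\beta_i/\alpha_i\to\sqrt b$ in probability, and (4) gives $\Gamma\to2b+2\sqrt{b(1+b)}$. By Corollary 2, the threshold at every noise level is
$$M\sim2\sigma^2\big(\sqrt{b(1+b)}+b\big)+2k\big(\sqrt{b(1+b)}-b\big).$$
Without noise, the ratio $M/k$ ranges over all of $(0,1)$ as $b$ varies.

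### B. Block sparsity

Take $k_0$ active blocks out of $L$, each of length $d$, so that $k=k_0d$. Suppose $L\to\infty$, $k_0\le L/2$ and $d/\log L\to\infty$. The nearest subspace consists of the $k_0$ blocks of largest energy. Hence $1+\Gamma$ is the maximum of $L-k_0$ independent $\chi^2_d$ variables, divided by the minimum of $k_0$ others. The usual moderate deviation estimates give $\Gamma/s_n\to1$ in probability, with
$$s_n=2\big(\sqrt{\log(L-k_0)}+\sqrt{\log k_0}\big)/\sqrt d .$$
Since $\log T\le k_0\log L=o(ks_n)$, the threshold is
$$M\sim2k_0\sqrt d\,\big(1+\mathrm{SNR}^{-1}\big)\big(\sqrt{\log(L-k_0)}+\sqrt{\log k_0}\big).$$
This is $o(k)$ whenever the SNR is bounded below.

### C. Orthogonal subspaces at high SNR

Take $T$ mutually orthogonal subspaces, with $\log T\ge k$ and $4\le\mathrm{SNR}<\infty$. Here
$$H(\mathbf x)=\frac{\log T}{\max\{1,\lceil\log_2(\|\mathbf x\|/\sigma)\rceil\}} .$$
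For fixed small $\delta$, with constants depending on $\delta$, we get $R\asymp k+\log T/\log\mathrm{SNR}$. On the other hand $s^*=O(\log T/k)$, so $m(s^*)=O(k+\log T/\mathrm{SNR})$. The term $R$ can therefore dominate, and it cannot be dropped from Theorem 1.

## V. Comparison with Existing Results

### A. Existing results for subspace and support recovery

The conditions of [1] are sufficient only, require $M>k$, and concern deterministic coefficients. Theorem 1 assumes Gaussian coefficients and in return bounds every decoder, for each individual union. The quantity $H$ plays the part of the overlap counts of [1], but it enters only the additive term.

Nokleby, Rodrigues and Calderbank [7] bound the number of classifiable subspaces when these are drawn at random and $k<M$. Reboredo et al. [8] bound the number of measurements needed for the error to vanish in the low-noise limit. We know of no earlier pair of matching conditions for an arbitrary given union at all noise levels.

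That inference is possible with fewer measurements than coefficients is known for detection in regression [16], and for support recovery from many signals with a common support [17].

### B. Existing results for signal recovery

The bounds of [3], [4], [18] concern reconstruction, which needs at least $k$ samples. Jalal et al. [9] characterize reconstruction to the noise level for arbitrary priors, up to a factor logarithmic in the SNR. Their use of an instance-dependent entropy is the closest precedent for $R$.

Connections with denoising are known for convex and message-passing reconstruction [13], for independent coefficients [11], [12], and for ridge regression [14]. The equation $m(s)=M$ is that of Tse and Hanly [10] for one known subspace. These results describe mean squared errors, mutual information or the laws of individual coordinates. Proposition 1 shows that the same effective SNR governs exact selection among arbitrarily overlapping subspaces, even when the index carries only $o(M)$ nats.

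Conditioning a Gaussian matrix on its product with a data-dependent vector is familiar from the work of Bolthausen [19]. In Lemma 2 that vector is the residual of the true ridge fit, which introduces a determinant.

## VI. Conclusion

For equally likely subspaces of equal dimension and isotropic Gaussian coefficients, the number of Gaussian samples needed for subspace recovery is of order $m(s^*)+R$, for every union and every noise level. When $R$ is of lower order and denoising has a sharp threshold, the recovery threshold is asymptotic to $m(s^*)$. We have not determined the leading constant when $R$ is at least of the order of $m(s^*)$. Other coefficient distributions and efficient decoding also remain to be treated.

## Appendix A: Proof of Lemma 1

By a fixed net of the unit sphere in $\mathbb R^p$, it suffices to treat $p=1$. We may assume that $M$ is large.

In both cases (I) and (II), $s\,m'(s)=\lambda s+ks/(1+s)^2\ge\eta M/2$. Also $m'(u)\ge m'(s)/4$ for $u\le2s$. Therefore
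$$|m((1\pm\theta/2)s)-M|\ge\theta\eta M/16. \tag{11}$$

For a standard Gaussian vector $\mathbf v\in\mathbb R^n$, write
$$X_{n,l}=\mathbf v^T(\lambda\mathbf I+\mathbf G\mathbf G^T)^{-1}\mathbf v=\min_{\mathbf c}\{\|\mathbf c\|^2+\|\mathbf v-\mathbf G\mathbf c\|^2/\lambda\}.$$

We use Gordon's inequality [15]. For a standard Gaussian $n\times q$ matrix $\mathbf W$ and a continuous function $\psi$,
$$\mathbb E\min_{\|\mathbf u\|=1}\{\|\mathbf W\mathbf u\|+\psi(\mathbf u)\}\ge\mathbb E\|\mathbf g_n\|+\mathbb E\min_{\|\mathbf u\|=1}\{\langle\mathbf g_q,\mathbf u\rangle+\psi(\mathbf u)\},$$
where $\mathbf g_n,\mathbf g_q$ are standard Gaussian vectors. Take $\mathbf W=[\mathbf v,-\mathbf G]$ and $\psi(u_0,\mathbf c)=\sqrt l\,\|\mathbf c\|$. The right side is then at least $\sqrt n-3$. The minimum on the left is 1-Lipschitz in $\mathbf W$. So, with probability at least $1-e^{-t^2/2}$, every $\mathbf c$ satisfies
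$$(\sqrt n-3-t)\sqrt{1+\|\mathbf c\|^2}\le\|\mathbf v-\mathbf G\mathbf c\|+\sqrt l\,\|\mathbf c\| .$$
By Cauchy–Schwarz, for any $u>0$ the square of the right side is at most
$$\Big(\lambda u+\frac{lu}{1+u}\Big)\Big(\frac{\|\mathbf v-\mathbf G\mathbf c\|^2}{\lambda u}+\frac{1+u}{u}\|\mathbf c\|^2\Big).$$
It follows, for arbitrary $n$ and $l$, that
$$\lambda u+\frac{lu}{1+u}\le(\sqrt n-3-t)_+^2\ \Longrightarrow\ \mathbb P(X_{n,l}<u)\le e^{-t^2/2}. \tag{12}$$
With $u=(1-\theta/2)s$ and $t=c\sqrt M$, (11) and (12) give the lower bound.

For the upper bound, rotate $\mathbf v$ onto the first axis. The Schur complement formula gives
$$X_{n,l}=\frac{\|\mathbf v\|^2}{\lambda(1+X')},$$
where $X'\ge0$ is distributed as $X_{l,n-1}$. Put $s_1=(1+\theta/2)s$, and define $u$ by $\lambda(1+u)=M/s_1$. If $u\le0$, then $X'\ge u$ trivially. Otherwise, by (11),
$$\lambda u+\frac{Mu}{1+u}=k-\Big(1+\frac1{s_1}\Big)(m(s_1)-M)\le k-\Big(1+\frac1{s_1}\Big)\frac{\theta\eta M}{16}.$$
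On the other hand, $(\sqrt l-3-t)_+^2\ge k-2\sqrt k\,(t+5)$. Since $k\le M(1+1/s)$, we have $\sqrt k\le2\sqrt M(1+1/s_1)$. Thus (12) applies to $X'$ with $t=c\sqrt M$ and $c$ small, and $X'\ge u$ except with probability $e^{-t^2/2}$. Then $X_{n,l}\le s_1\|\mathbf v\|^2/M$, and concentration of $\|\mathbf v\|^2$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

Fix $J$. Given $\mathbf A$, we have $\boldsymbol\nu\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma^{-1})$. Also $\boldsymbol\nu^T\boldsymbol\Sigma\boldsymbol\nu=\lambda r+r\|\mathbf P\mathbf a\|^2$. The joint density of $(\mathbf A,\boldsymbol\nu)$ is therefore proportional to
$$(\det\boldsymbol\Sigma)^{1/2}\exp\Big(-\tfrac12\big(\|\mathbf a\|^2+\|\mathbf B\|_F^2+\lambda r+r\|\mathbf P\mathbf a\|^2\big)\Big).$$
Hence, given $(J,\boldsymbol\nu)$, the density of $\mathbb P$ with respect to $\mathbb P_0$ is proportional to $(\det\boldsymbol\Sigma)^{1/2}$.

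Let $\mathbf A_\rho$ be an $M\times k$ matrix with first row $(\rho,0,\dots,0)$ and standard Gaussian remaining rows. Define
$$F(\rho)=\mathbb E\det(\lambda\mathbf I+\mathbf A_\rho\mathbf A_\rho^T)^{1/2}.$$
By rotation invariance, $\mathbb E_0[(\det\boldsymbol\Sigma_i)^{1/2}\mid\mathcal F]=F(\|\mathbf P_i\mathbf a\|)$ for every $i$. Write the Gaussian rows as $[\mathbf b,\mathbf B']$, where $\mathbf b$ is their first column. Then
$$\det(\lambda\mathbf I+\mathbf A_\rho\mathbf A_\rho^T)=U+\rho^2V,$$
$$U=\lambda\det(\lambda\mathbf I+\mathbf b\mathbf b^T+\mathbf B'\mathbf B'^T),\qquad V=\det(\lambda\mathbf I+\mathbf B'\mathbf B'^T).$$
In particular, $F(\rho)$ is nondecreasing and $F(\rho)/\rho$ is nonincreasing.

*(i)* Given $(J,\boldsymbol\nu)$, the pair $(\boldsymbol\xi,\mathbf g)$ has density $\ell\propto F(\|\boldsymbol\xi\|/\sqrt{1+r})$ with respect to $\mathbb P_0$. Put $\zeta=\|\boldsymbol\xi\|/\sqrt k$. We have $\mathbb E_0\min\{1,\zeta\}\ge1/4$ and $\mathbb E_0\max\{1,\zeta\}\le2$, so the two monotonicity properties give
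$$\tfrac12\min\{1,\zeta\}\le\ell\le4\max\{1,\zeta\}.$$
Thus $\mathbb E_0\ell^2$ and $\mathbb E_0\ell^{-1/2}$ are bounded by absolute constants. The two claims follow from the Cauchy–Schwarz and Hölder inequalities.

*(ii)* Expand the determinant as $\sum_I\lambda^{M-|I|}\det(\mathbf A_{\rho,I}\mathbf A_{\rho,I}^T)$, over subsets $I$ of the rows. Each nonzero term is a constant times a product of at most $M-1$ independent $\chi^2_p$ variables with consecutive values of $p\ge1$. Since $(\mathbb E\chi_p)^2\ge p\cdot p/(p+1)$, and the factors $p/(p+1)$ telescope, each term $t$ satisfies $(\mathbb E\sqrt t)^2\ge\mathbb Et/M$.

Group the terms by $|I|$ and by whether $1\in I$. There are $2M$ groups, and the terms within a group are identically distributed. By concavity of the square root, the same inequality holds for the sum of each group. Selecting the group with the largest mean gives
$$\mathbb E\det(\lambda\mathbf I+\mathbf A_\rho\mathbf A_\rho^T)\le2M^2F(\rho)^2 .$$
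So the conditional density of $\mathbf B$ given $\mathcal F$ has second moment at most $2M^2$ under $\mathbb P_0$. Apply Cauchy–Schwarz.

*(iii)* The expectation equals $F(\|\mathbf P_i\mathbf a\|)/F(\|\mathbf P\mathbf a\|)$, and monotonicity gives the first bound. If $M>k$, let $\boldsymbol\Pi$ project onto the orthogonal complement of the range of $\mathbf B'$, which has dimension $M-k$. Then $U\ge V\|\boldsymbol\Pi\mathbf b\|^2$, so $\mathbb E\sqrt U\ge\mathbb E\sqrt V\,\sqrt{(M-k)/2}$. Consequently
$$F(\rho)\le\mathbb E\sqrt U+\rho\,\mathbb E\sqrt V\le F(0)\Big(1+\rho\sqrt{2/(M-k)}\Big),$$
which gives the second bound. ∎

## Appendix C: Proof of Proposition 1

Write $\Lambda=\Lambda(\delta)$ and $h=h(\delta)$. We first choose $\theta\le\kappa/8$ small in terms of $\eta$ and $\kappa$, and then choose $C_0$ large. Errors of the form $CMe^{-cM}$ are then at most $C\delta$.

Given $\mathbf A$, the variable $r$ is distributed as $\mathbf v^T\boldsymbol\Sigma^{-1}\mathbf v$ with $\mathbf v$ standard Gaussian. By Lemma 1,
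$$|r-s|\le\theta s \tag{13}$$
except with probability $C\delta$. We shall use the identity
$$\Omega_t^2=1+2t-r+\frac{(t-r)^2}{1+r}. \tag{14}$$

Define $\mathcal I_l=\{i\ne J:\alpha_i\le4^l\lambda\}$. Under $\mathbb P_0$, the vector $\boldsymbol\xi$ has the law of $\mathbf x$. So if $R=k+h$, then except on an event of $\mathbb P_0$-probability $2\delta$,
$$\|\boldsymbol\xi\|^2\le C\Lambda\qquad\text{and}\qquad|\mathcal I_l|\le e^{lh}\ \text{ for all } l\ge1. \tag{15}$$
In that case we also have $M-k-1\ge M/2$, and so $s\ge M/(2\lambda)$.

### Proof of (9)

Take $t=(1-\theta)s$. By (13) and (14), $\Omega_t^2\ge1+(1-\kappa)s$. Suppose $\Gamma<(1-\kappa)s$. Then $f_i(\Omega_t)>0$ for all $i$, and (6) gives $D_i>0$ whenever $\mathbf X_i\succeq t\mathbf I$. By Lemma 2(i), the event that $\Gamma\ge(1-\kappa)s$, or that (15) fails when it is needed, has probability at most the right side of (9).

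If $R=\log T$, then Lemma 1 and a union bound show that $\mathbf X_i\succeq t\mathbf I$ for all $i$, except with conditional $\mathbb P_0$-probability $CTe^{-cM}$. Lemma 2(ii) finishes the proof in this case.

If $R=k+h$, the same argument handles the indices in $\mathcal I_7$. Consider $i\in\mathcal I_l\setminus\mathcal I_{l-1}$ with $l>7$. The existence of such an index forces $\lambda<\|\boldsymbol\xi\|^2\le C\Lambda$, so $s\ge2$ and $r\ge1$. We have $\mathbf y=\lambda\boldsymbol\nu+\mathbf A\bar{\mathbf x}$, where $\bar{\mathbf x}=\sqrt{r/(1+r)}\,\boldsymbol\xi$. Dropping the penalty and the first row in (2) gives
$$\mathbf y^T\boldsymbol\Sigma_i^{-1}\mathbf y\ge\lambda^{-1}\min_{\mathbf c\in\mathcal S_i}\|\mathbf B(\bar{\mathbf x}-\mathbf c)\|^2 .$$
Under $\mathbb P_0$ and given $\mathcal F$, the right side is distributed as $\frac{r\alpha_i}{(1+r)\lambda}\chi^2_{M-1-k}$, and the coefficient is at least $4^{l-1}/2$. The bound $\mathbb P(\chi_n^2\le un)\le(eu)^{n/2}$ shows that this variable is at most $2M$ with probability at most $2^{-lM/4}$.

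Sum over these indices using (15), and apply Lemma 2(ii). Except with probability $C\delta$, all of them satisfy $\mathbf y^T\boldsymbol\Sigma_i^{-1}\mathbf y>2M$. Finally, $\mathbf y^T\boldsymbol\Sigma^{-1}\mathbf y\sim\chi_M^2$ is at most $2M$ except with probability $e^{-M/8}$. This proves (9).

### Proof of (10)

Put $\omega=\sqrt{1+(1+\kappa)s}$, and call $i\ne J$ a *rival* if $f_i(\omega)\le0$. Under $\mathbb P_0$, a rival exists with probability $\varepsilon((1+\kappa)s)$.

**Step 1: Rivals are regular.** We claim that, except with $\mathbb P_0$-probability $C\delta$, the following hold with absolute constants. First, $\|\boldsymbol\xi\|^2\le C(k+\Lambda)$. Second, $\|\boldsymbol\xi\|^2\ge k/2$ in case (II). Third, every rival satisfies
$$\beta_i^2\le C\Lambda\alpha_i,\qquad|\sqrt{\gamma_i}-\sqrt{\alpha_i}|\le C\sqrt\Lambda. \tag{16}$$

The bounds on $\|\boldsymbol\xi\|$ are chi-squared tail bounds. Given $\boldsymbol\xi$, the variable $\beta_i=-\langle\mathbf P_i^\perp\boldsymbol\xi,\mathbf g\rangle$ is a centered Gaussian of variance at most $\alpha_i$. The variables $\sqrt{\alpha_i}$ and $\sqrt{\gamma_i}$ are 1-Lipschitz functions of standard Gaussian vectors, and they have the same second moment $k-\operatorname{tr}(\mathbf P\mathbf P_i)$. If $R=\log T$, a union bound therefore gives (16) for all $i$.

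If $R=k+h$, condition on a $\boldsymbol\xi$ satisfying (15). Except with probability $C\delta$, we have $\beta_i^2\le Cl\Lambda\alpha_i$ and $\gamma_i\le Cl\Lambda$ for all $l$ and all $i\in\mathcal I_l$. For a rival in $\mathcal I_l$, the inequality $f_i(\omega)\le0$ then implies $\omega^2\alpha_i\le Cl\Lambda$. Since $\omega^2\ge M/(2\lambda)$, we get $\alpha_i/\lambda\le Cl/C_0$. For large $C_0$ this is incompatible with $\alpha_i>4^{l-1}\lambda$ and $l\ge2$. So every rival lies in $\mathcal I_1$, and (16) follows because $\alpha_i,\gamma_i\le C\Lambda$.

Let $\mathcal E$ be the event that these bounds hold and that a rival exists. On $\mathcal E$, let $i$ be the first rival; it is determined by $\mathcal F$. In Steps 2 and 3 we assume $\mathcal E$ and (13).

**Step 2: The rival wins in (2).** Take $t=(1+\theta)s$ and $\Omega=\Omega_t$. By (14),
$$1+r\le\Omega^2\le1+(1+4\theta)s .$$
From (3),
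$$\frac{\Omega}{\omega}f_i(\omega)-f_i(\Omega)=\Big(1-\frac\Omega\omega\Big)(\Omega\omega\alpha_i+\gamma_i).$$
Put $Q=(1+s)\alpha_i+\gamma_i$. Since $f_i(\omega)\le0$ and $\theta\le\kappa/8$, we obtain the margin
$$f_i(\Omega)\le-\frac\kappa{16}\,\frac{s}{1+s}\,Q. \tag{17}$$

We next bound the last term of (7). By (16), $(\gamma_i-\alpha_i)^2\le C\Lambda(\alpha_i+\gamma_i)$. Also $\alpha_is/(1+s)\le C(k+\Lambda)s/(1+s)\le CM$. Treating the three terms of $Y_i$ in turn gives, with an absolute constant,
$$Y_i^2\le C(\Lambda+\theta^2M)\,Q .$$
For the denominator we claim
$$(1+t)\lambda+\|\mathbf P_i\mathbf a\|^2\ge\frac{\eta^2}{12}\,\frac{1+s}{s}\,M. \tag{18}$$
In case (I) this follows from $\lambda s\ge\eta M$. In case (II), note that $f_i\le0$ on $(0,\omega]$. Evaluating (3) at $1/\sqrt{1+r}$ gives
$$\|\mathbf P_i\mathbf a\|^2\ge\|\mathbf P\mathbf a\|^2=\|\boldsymbol\xi\|^2/(1+r)\ge\eta k/6 .$$
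Then (18) follows from $\lambda+k\ge M/s$ and $1+s\le2/\eta$.

The last term of (7) is thus at most $C\eta^{-2}(C_0^{-1}+\theta^2)\,Q\,s/(1+s)$. For $\theta$ small and $C_0$ large, it is below the margin in (17). Hence $D_i\le0$ whenever $\mathbf X_i\preceq t\mathbf I$. By Lemmas 1 and 2(ii), this has probability at least $3/4$ given $\mathcal F$.

**Step 3: The determinants.** By Step 1, $\|\mathbf P_i\mathbf a\|\le\|\boldsymbol\xi\|+\sqrt{\gamma_i}\le C\sqrt{k+\Lambda}$. In case (I) this is at most $C\sqrt{M-k}$. In case (II) it is at most $C\|\mathbf P\mathbf a\|$. By Lemma 2(iii) and Markov's inequality, $\det\boldsymbol\Sigma_i\le C\det\boldsymbol\Sigma$ with probability at least $3/4$ given $\mathcal F$.

**Step 4: Conclusion.** Let $\pi_j$ be the posterior probability of $j$ given $(\mathbf A,\mathbf y)$. Then
$$\mathbb E(1-\pi_J)=\mathbb E\Big(1-\sum_j\pi_j^2\Big)\le2P_e(M). \tag{19}$$
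We have $\pi_i/\pi_J=(\det\boldsymbol\Sigma/\det\boldsymbol\Sigma_i)^{1/2}e^{-D_i/2}$. By Steps 2 and 3, on the intersection of $\mathcal E$ and (13), we have $1-\pi_J\ge c$ with conditional probability at least $1/2$. Therefore $\mathbb P(\mathcal E)\le C(P_e(M)+\delta)$. Lemma 2(i) now gives
$$\varepsilon((1+\kappa)s)\le\mathbb P_0(\mathcal E)+C\delta\le C(P_e(M)+\delta)^{1/3}.\qquad∎$$

## Appendix D: Proof of Theorem 1(c)

**Case $M<k/2$.** Comparing the law of $\mathbf y$ with $\mathcal N(\mathbf 0,(\lambda+k)\mathbf I)$ gives
$$I(J;\mathbf y\mid\mathbf A)\le-\tfrac12\,\mathbb E\log\det\big(\boldsymbol\Sigma/(\lambda+k)\big).$$
The matrix on the right is a convex combination of $\mathbf I$ and $\mathbf A\mathbf P\mathbf A^T/k$. Moreover,
$$\mathbb E\log\det(\mathbf A\mathbf P\mathbf A^T/k)=\sum_{p=k-M+1}^k\mathbb E\log(\chi_p^2/k)\ge-CM .$$
By concavity of $\log\det$, the mutual information is at most $CM$. Fano's inequality gives $\log T\le C(M+1)$, which proves the claim.

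**Case $M\ge k/2$.** It suffices to show that $h(11\delta)\le C(M+\log(1/\delta))$, and we may assume $\lambda>0$.

Let $p_{i,l}$ be the density of $\mathcal N(\mathbf 0,4^l\lambda\mathbf I+\mathbf A\mathbf P_i\mathbf A^T)$. Define
$$\bar p=\frac1T\sum_ip_{i,0},\qquad q=\frac1T\sum_{l\ge1}2^{-l}\sum_ip_{i,l}.$$
Given $\mathbf A$, the first is the density of $\mathbf y$ and the second is a probability density. Hence $q(\mathbf y)\le\bar p(\mathbf y)/\delta$ except with probability $\delta$. By (19), $\pi_J=p_{J,0}(\mathbf y)/(T\bar p(\mathbf y))\ge1/2$ except with probability $4\delta$. Thus
$$\mathbb P\big(Tq(\mathbf y)>2p_{J,0}(\mathbf y)/\delta\big)\le5\delta. \tag{20}$$

We also need the bound $\operatorname{Var}\log\det\boldsymbol\Sigma_i\le CM$. Given all rows of $\mathbf A$ but one, $\log\det\boldsymbol\Sigma_i$ is a constant plus $\log(\lambda+W)$, where $W$ is a nonzero positive semidefinite quadratic form in the remaining row. Its conditional variance is at most $\mathbb E\log^2(W/\mathbb EW)$. This is bounded by an absolute constant, because $W/\mathbb EW$ has mean one and, by Jensen's inequality, $\mathbb E(W/\mathbb EW)^{-1/4}\le\mathbb E(\chi_1^2)^{-1/4}$. The Efron–Stein inequality gives the stated bound.

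Fix $(J,\mathbf x)$ and $l\ge1$. For each $\mathcal S_i$ within distance $2^l\sigma$ of $\mathbf x$, use $\mathbf c=\mathbf P_i\mathbf x$ in (2), with $4^l\lambda$ in place of $\lambda$. This gives
$$\log\frac{p_{i,l}(\mathbf y)}{p_{J,0}(\mathbf y)}\ge-lM\log2-\frac{\|\mathbf x\|^2}2-\frac12\Big|\log\frac{\det\boldsymbol\Sigma_i}{\det\boldsymbol\Sigma}\Big|-\frac{\|\mathbf y-\mathbf A\mathbf P_i\mathbf x\|^2}{2\cdot4^l\lambda}.$$
The two log-determinants have the same law. Hence the last two terms have total expected size at most $CM$. Average over these $i$, and apply Jensen's and Markov's inequalities. With conditional probability at least $1/2$,
$$\log\frac{Tq(\mathbf y)}{p_{J,0}(\mathbf y)}\ge\log n(\mathbf x,2^l\sigma)-Cl\,(M+\|\mathbf x\|^2).$$

Except with probability $\delta$, we have $\|\mathbf x\|^2\le C(M+\log(1/\delta))$. Suppose this holds and $H(\mathbf x)>C_1(M+\log(1/\delta))$, with $C_1$ large. Then, for some $l$ depending only on $\mathbf x$, the right side exceeds $\log(2/\delta)$. By (20), such signals have probability at most $10\delta$. Therefore $h(11\delta)\le C_1(M+\log(1/\delta))$. ∎
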